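# Spherical Principal Component Analysis Can Be Slow from Almost Every Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical PCA approximates $n$ data points by $r$ orthonormal directions and unit-norm component vectors. Alternating linearized minimization is known to converge on this problem at a rate $O(k^{-\alpha})$ for some unspecified $\alpha>0$. We study how small $\alpha$ can be. For all $r\ge2$ and $\ell\ge1$ we construct unit-norm data on which every second-order critical point is a global minimizer. The data consist of $2\ell+O(\sqrt\ell)$ outliers and an arbitrarily large set of points in an $r$-dimensional subspace. On these data, for all proximal parameters covered by the known guarantee and from almost every feasible initial point, the error after $k$ iterations has exact order $k^{-1/(2^{\ell+1}-2)}$. Conversely, every data set in every dimension admits $\alpha=(17r)^{-(n+r)}$. For each fixed $r\ge2$ the worst-case exponent is therefore $2^{-\Theta(n)}$, whereas convergence is linear for $r=1$.

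## 1 Introduction

Documents and other normalized data are often compared by angle rather than by distance. Spherical PCA, introduced by Liu, Li, Wang and Tang [1], builds this into dimension reduction by placing the low-dimensional components on a sphere.

Let $X=[x_1\cdots x_n]\in\mathbb R^{m\times n}$ be the data and let $r\le m$. Define
$$\mathbb U=\{U\in\mathbb R^{m\times r}:U^\top U=I\},\qquad \mathbb V=\{V=[v_1\cdots v_n]\in\mathbb R^{r\times n}:\|v_j\|=1\ \forall j\}.$$
The problem is
$$\operatorname*{minimize}_{W=(U,V)\in\mathcal W:=\mathbb U\times\mathbb V}\ h(W)=\|X-UV\|_F^2. \tag{1}$$
On $\mathcal W$ we have $h=\|X\|_F^2+n-2g$, where $g(U,V)=\langle U,XV^\top\rangle$. Either factor can be eliminated, and we will use both resulting formulations.

- Maximizing $g$ over $V$ gives $F(U)=\sum_j\|U^\top x_j\|$, the objective of $\ell_{2,1}$-norm PCA [2].
- Maximizing $g$ over $U$ gives the nuclear norm $\|XV^\top\|_*$.

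The authors of [1] solve (1) by alternating linearized minimization and prove that the whole sequence converges, at least sublinearly. This paper shows how far that guarantee can be improved.

## 2 Motivation

The rate in [1] depends on an unknown Kurdyka–Łojasiewicz (KL) exponent. We say that $\theta$ is a KL exponent at a critical point $W^\star$ if
$$|h(W)-h(W^\star)|^\theta\le C\|\operatorname{grad}h(W)\|$$
near $W^\star$, where $\operatorname{grad}$ is the Riemannian gradient on $\mathcal W$. The exponent $1/2$ gives linear convergence. The exponent $1-1/N$ with $N>2$ gives the rate $O(k^{-1/(N-2)})$.

Related problems have small exponents. The exponent is $1/2$ for ordinary PCA [5] and for two forms of $\ell_1$-norm PCA [6, 7]; the result of [6] covers (1) when $r=1$. It is at most $3/4$ for piecewise linear-quadratic functions on one sphere [8]. For least-squares factorization with $L$ factors and a nonzero target, the worst exponent at exact factorizations is $1-1/(2L)$ [9, 10]. One might therefore expect a dimension-free exponent for (1), at least under random initialization or when there are no spurious local minima.

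We show that these expectations fail for every $r\ge2$.

- We construct unit-norm data with no spurious second-order critical points and an arbitrarily large spectral gap. Almost every run on them has error of exact order $k^{-1/(2^{\ell+1}-2)}$ (Theorem 4.1).
- On the same data, from a particular initial point, reaching a fixed accuracy takes a number of iterations doubly exponential in $\ell$ (Theorem 4.2).
- For all data, $1-(17r)^{-(n+r)}$ is a KL exponent (Theorem 4.3). The worst-case rate exponent is thus $2^{-\Theta(n)}$ for fixed $r\ge2$ (Theorem 4.4).

**Remark 2.1.** Repeated squaring is the classical source of exponential Łojasiewicz exponents [12]. It also appears in bar frameworks with exponentially high order of rigidity [13, 14], and our chain in Section 3.2 is a linkage of that kind. Here the chain is realized exactly within (1), its global landscape is controlled, and the slow rate is shown to hold for almost every run. Balancing a second-moment matrix with free unit vectors is familiar from frame potentials [15], and our saddle-avoidance argument adapts [16, 17]. For the upper bound, the D'Acunto–Kurdyka theorem [11] applied to a Lagrangian of (1) already gives $N=2^{O(r(m+n))}$. Theorem 4.3 removes $m$ and improves the dependence on $r$, using the valuation method of [18, 19].

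## 3 Formulation And Algorithm

### 3.1 The Algorithm and Local Normal Forms

Throughout, the proximal parameters satisfy
$$\mu>2n,\qquad \lambda>2. \tag{2}$$
This includes the range $\lambda,\mu>L_c=2(r+n+\sqrt{rn}+\|X\|_F)$ of [1]. Put $B=\mu I-2VV^\top\succeq(\mu-2n)I$. One iteration of [1, Algorithm 1] is
$$U^+\in\operatorname*{argmax}_{U'\in\mathbb U}\langle U',UB+2XV^\top\rangle,\qquad v_j^+\in\operatorname*{argmax}_{\|v\|=1}\langle v,(\lambda-2)v_j+2U^{+\top}x_j\rangle .$$
A *run* is a sequence $W(k)$ generated in this way from $W(0)\in\mathcal W$, with ties broken arbitrarily. "Almost every" refers to the Riemannian volume of $\mathcal W$.

Equivalently, $U^+$ minimizes $h(\cdot,V)+\frac12\|(\cdot-U)B^{1/2}\|_F^2$ over $\mathbb U$, and $V^+$ minimizes $h(U^+,\cdot)+\frac{\lambda-2}2\|\cdot-V\|_F^2$ over $\mathbb V$. Writing $\Pi$ for projection onto a tangent space, we obtain
$$\begin{aligned}\operatorname{grad}_Uh(U^+,V)+\Pi_{U^+}\big((U^+-U)B\big)&=0,\\ \operatorname{grad}_Vh(U^+,V^+)+(\lambda-2)\Pi_{V^+}(V^+-V)&=0.\end{aligned}\tag{3}$$
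With $c_0=\frac12\min(\mu-2n,\lambda-2)$, it follows that
$$h(W)-h(W^+)\ge c_0\|W^+-W\|_F^2,\qquad \|\operatorname{grad}h(W)\|+\|\operatorname{grad}h(W^+)\|\le C\|W^+-W\|_F. \tag{4}$$
We use the standard consequence of (4) for semialgebraic problems [3, 4], as in [1, Theorems 4.2 and 4.3]. Every run converges to a critical point $W^\star$. If $1-1/N$ with $N>2$ is a KL exponent there, then
$$\|W(k)-W^\star\|_F=O(k^{-1/(N-2)}). \tag{5}$$

A *second-order critical point* has zero gradient and positive semidefinite Hessian. This property is preserved by composition with smooth maps and by $C^2$ limits.

**Definition 3.1.** Let $N\ge4$ be even. An analytic function $\varphi$ has *order $N$* at $x^\star$ if $\varphi-\varphi(x^\star)=t^N+\|y\|^2$ in some analytic coordinates $(t,y)$ centered at $x^\star$, with $t$ scalar.

The Morse lemma with parameters [20] gives two facts about local minimizers.

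- The order is $N$ if and only if the Hessian has corank one and $N$ is the least exponent for which $\varphi(x)-\varphi(x^\star)\ge c\|x-x^\star\|^N$ locally.
- Suppose the Hessian in one block of variables is positive definite. After a change of that block, $\varphi$ equals its local minimum over the block plus a sum of squares. So $\varphi$ has order $N$ if and only if the reduced function does. We call this *eliminating* the block.

### 3.2 A Chain of Unit Vectors

Identify $\mathbb R^2$ with $\mathbb C$, with its real inner product, and let $\mathbb T$ be the unit circle.

**Lemma 3.1.** If $|a|\le2$, every second-order critical point of $|a-u-u'|^2$ on $\mathbb T^2$ satisfies $u+u'=a$.

*Proof.* Suppose $R=a-u-u'\ne0$. Criticality gives $u,u'\in\{\pm R/|R|\}$. If both signs are positive, then $|a|>2$, which is excluded. For angular velocities $(\alpha,\alpha')$, half the second derivative is
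$$|\alpha u+\alpha'u'|^2+\langle R,\alpha^2u+\alpha'^2u'\rangle .$$
If both signs are negative, this is negative for $\alpha'=-\alpha\neq0$. If the signs differ, it is $(\alpha-\alpha')^2\pm|R|(\alpha^2-\alpha'^2)$, a form with determinant $-|R|^2<0$. ∎

Fix $\ell\ge1$ and set
$$p=2\ell+3,\qquad N=2^{\ell+1}.$$
Write a point of $\mathbb T^p$ as $z=(a_0,a_1,a_2,b_1,b_1',\dots,b_\ell,b_\ell')$. Let $c_j=a_0$ for even $j$ and $c_j=a_1$ for odd $j$. Define
$$s_j=\tfrac12(b_j+b_j'),\qquad d_j=\tfrac12(b_j-b_j'),\qquad R_j=c_j-s_j-\gamma d_{j+1},$$
with $d_{\ell+1}=0$ and $R_0=0$. The energy of the chain is
$$E(z)=\frac\ell\gamma|a_0+a_1+a_2|^2+\sum_{j=1}^\ell|R_j|^2 . \tag{6}$$
Downward induction on $j$ shows that $E=0$ exactly when $a_0+a_1+a_2=0$ and $b_j=b_j'=c_j$ for all $j$.

**Lemma 3.2.** There is an absolute constant $\gamma\in(0,1/100]$ such that, for every $\ell$, all second-order critical points of $E$ are zeros of $E$. Modulo the action of $O(2)$, the function $E$ has order $N$ at its zeros.

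*Proof.* **Step 1: localization.** As a function of $(b_j,b_j')$, the energy is $\frac14|2c_j-b_j-b_j'|^2$ plus a constant plus a term of $C^2$ norm $O(\gamma)$. As a function of $(a_0,a_1)$, the function $\gamma E/\ell$ is $|a_0+a_1+a_2|^2$ plus a term of $C^2$ norm $O(\gamma)$. Both estimates are uniform in $j$, $\ell$ and the other variables.

By Lemma 3.1 and compactness, we can therefore fix $\gamma$ so that every second-order critical point has two properties. Each of $b_j,b_j'$ is within $1^\circ$ of $c_j$, and the angle between $a_0$ and $a_1$ is within $1^\circ$ of $120^\circ$.

At such a point write $b_j=e^{\mathrm i\phi_j}u_j$ and $b_j'=e^{-\mathrm i\phi_j}u_j$, with $|\phi_j|\le1^\circ$ and $u_j$ within $1^\circ$ of $c_j$. Then $s_j=u_j\cos\phi_j$ and $d_j=\mathrm iu_j\sin\phi_j$. Differentiating $E$ in $\phi_j$ and in the angle of $u_j$ gives
$$\tan\phi_j\,\langle R_j,u_j\rangle=\gamma\langle R_{j-1},\mathrm iu_j\rangle,\qquad \langle R_j,\mathrm iu_j\rangle=\gamma\tan\phi_j\,\langle R_{j-1},u_j\rangle. \tag{7}$$

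**Step 2: each nonzero $R_j$ is within $1^\circ$ of the line $\mathbb Ru_j$.** We use induction on $j$. The lines $\mathbb Ru_{j-1}$ and $\mathbb Ru_j$ meet at an angle of at least $57^\circ$. The induction hypothesis thus gives $|\langle R_{j-1},u_j\rangle|\le|\langle R_{j-1},\mathrm iu_j\rangle|$, which is trivial for $j=1$. By (7),
$$|\langle R_j,\mathrm iu_j\rangle|\le\tan^2\phi_j\,|\langle R_j,u_j\rangle|,$$
and the claim follows.

**Step 3: all $R_j$ vanish.** We claim that
$$R_j\ne0\ \text{ and }\ \langle R_j,d_{j+1}\rangle\ge0\quad\Longrightarrow\quad\langle R_{j-1},d_j\rangle>0. \tag{8}$$
By Step 2, $R_j$ is within $2^\circ$ of $\varsigma c_j$ for some sign $\varsigma$. The line $\mathbb R\,\mathrm iu_{j+1}$ is within $32^\circ$ of $\mathbb Rc_j$. So the hypothesis forces $d_{j+1}$ to be zero or within $32^\circ$ of $\varsigma c_j$.

Hence $\psi:=R_j+\gamma d_{j+1}=c_j-s_j$ is nonzero and within $32^\circ$ of $\varsigma c_j$. Also $|\psi|\le0.02$ by Step 1. In the identity
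$$\sin^2\phi_j=1-|c_j-\psi|^2=2\langle c_j,\psi\rangle-|\psi|^2,$$
the right side is therefore nonzero and has sign $\varsigma$. Thus $\varsigma=+1$ and $\phi_j\ne0$. The first equation of (7) now gives
$$\gamma\langle R_{j-1},d_j\rangle=\sin\phi_j\tan\phi_j\langle R_j,u_j\rangle>0,$$
which proves (8).

Suppose some residual is nonzero, and let $j$ be the largest such index. Then $\langle R_j,d_{j+1}\rangle=0$, either because $j=\ell$ or by (7) at index $j+1$. Repeated use of (8) gives $R_0\ne0$, a contradiction.

Since all $R_j$ vanish, $(a_0,a_1,a_2)$ is critical for $|a_0+a_1+a_2|^2$. A nonzero sum would make the three vectors parallel, contrary to Step 1. Hence $E=0$.

**Step 4: the order.** Near a zero, fix $a_0=1$ and write $u_j=e^{\mathrm i\beta_j}c_j$. Put
$$t=\phi_1,\qquad y=\big(\sqrt{\ell/\gamma}\,(a_0+a_1+a_2),\ R_1,\dots,R_{\ell-1},\ \langle R_\ell,\mathrm iu_\ell\rangle\big).$$
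The first entry of $y$ is a local coordinate for $(a_1,a_2)$, and the last equals $-\sin\beta_\ell$. For $j<\ell$, the differential of $R_j$ is $-\mathrm i(c_j\,\mathrm d\beta_j+\gamma c_{j+1}\,\mathrm d\phi_{j+1})$, and $c_j,c_{j+1}$ are linearly independent. So $(t,y)$ are local coordinates. In them,
$$E=\|y\|^2+(\cos\beta_\ell-\cos\phi_\ell)^2,$$
and the Hessian has corank one.

On the curve $y=0$ we have $\beta_\ell=0$, and $R_j=0$ gives
$$\sin^2\phi_j=\gamma\sin\phi_{j+1}\big(2\langle c_j,\mathrm iu_{j+1}\rangle-\gamma\sin\phi_{j+1}\big)\qquad(j<\ell).$$
The bracket tends to $\pm\sqrt3$ as $t\to0$, so $|\phi_{j+1}|\asymp\phi_j^2$. Hence $1-\cos\phi_\ell\asymp t^{2^\ell}$ on this curve. Off the curve, $\cos\beta_\ell-\cos\phi_\ell$ changes by $O(\|y\|)$. Therefore $E\asymp\|y\|^2+t^N$. ∎

### 3.3 Proposed Data

Write $E(z)=z^*Lz$ with $L$ real and symmetric, and let $L^\circ$ be the off-diagonal part of $L$. Set
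$$q=\lceil\sqrt{2p}\,\rceil,\qquad \epsilon=\frac1{2\|L^\circ\|}<1,\qquad G=\operatorname{Diag}(q^2,1,\dots,1)-\epsilon L^\circ\succ0 .$$
Let $r\ge2$ and $m=r+p$. Place the columns $o_1,\dots,o_p$ of $G^{1/2}$ in the last $p$ coordinates of $\mathbb R^m$. For any integer $M\ge q$, the data set $X_{r,\ell,M}$ consists of

- **inliers:** $M$ copies each of $e_1,e_2$, and $3M$ copies each of $e_3,\dots,e_r$;
- **outliers:** $q$ copies of $o_1/q$, and one copy each of $o_2,\dots,o_p$.

All points have unit norm, they span $\mathbb R^m$, and $n=(3r-4)M+p+q-1$.

The entries and off-diagonal part of $G$ other than $G_{11}=q^2$ contribute at most $p-1+p/2<q^2$ to the following expressions. Hence, for $z\in\mathbb T^p$ and any $Z\in\mathbb R^{r\times p}$ with unit columns,
$$0<|z^\top Gz|<2M^2,\qquad \operatorname{tr}(ZGZ^\top)<2M^2. \tag{9}$$
Here $z^\top$ denotes the transpose without conjugation.

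**Remark 3.1.** The outliers do not depend on $M$. As $M\to\infty$, their fraction tends to zero, and the ratio of the $r$th to the $(r+1)$st singular value of $X$ tends to infinity.

## 4 Convergence Analysis

Let $h^\star$ be the minimum of (1) and $\mathcal W^\star$ its set of minimizers. The group $O(r)$ acts freely on $\mathcal W$ by $(U,V)\mapsto(UQ,Q^\top V)$ and preserves $h$. We first describe the landscape.

**Proposition 4.1.** For $X=X_{r,\ell,M}$, every second-order critical point of $h$ lies in $\mathcal W^\star$. Near each point of $\mathcal W^\star$ there are analytic coordinates $(\omega,t,y)$, with $\omega$ running along the $O(r)$-orbit, such that
$$h-h^\star=t^N+\|y\|^2. \tag{10}$$
In particular, the smallest KL exponent at every minimizer is $1-1/N$.

*Proof.* At a second-order critical point, $XV^\top=US$ with $S$ symmetric, and $U^\top x_j=\sigma_jv_j$ for scalars $\sigma_j$. Every tangent vector $(\Delta,[\delta_1\cdots\delta_n])$ satisfies
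$$2\sum_j\langle x_j,\Delta\delta_j\rangle\le\operatorname{tr}(\Delta S\Delta^\top)+\sum_j\sigma_j\|\delta_j\|^2. \tag{11}$$

**Step 1: $\sigma_j>0$ and $S\succ0$.** Taking $\Delta=0$ gives $\sigma_j\ge0$, since $r\ge2$. If $\sigma_j=0$, then $U^\top x_j=0$. Choose a unit vector $\xi\perp v_j$, take $\Delta=x_j\xi^\top$, let $\delta_j$ be a large multiple of $\xi$, and set the other $\delta_i$ to zero. This violates (11).

Thus $\sigma_j>0$, and copies of one data point have the same component vector. Let $w_i$ be the component vector of $e_i$.

For unit vectors $\nu\perp\operatorname{range}U$ and $\xi\in\mathbb R^r$, put $\Delta=\nu\xi^\top$ in (11) and optimize over the $\delta_j$. We get
$$\sum_j\sigma_j^{-1}\langle x_j,\nu\rangle^2\big(1-\langle\xi,v_j\rangle^2\big)\le\xi^\top S\xi. \tag{12}$$
Now $S=\sum_j\sigma_jv_jv_j^\top\succeq0$. If $S\xi=0$, then $\xi$ is orthogonal to every $v_j$, and (12) gives $X^\top\nu=0$. This is impossible because the data span $\mathbb R^m$. So $S\succ0$.

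**Step 2: $e_3,\dots,e_r\in\operatorname{range}U$.** Let $\Sigma=\sum_j\sigma_j^{-1}x_jx_j^\top$. Choose orthonormal $\xi_1,\xi_2$ orthogonal to $w_3,\dots,w_r$. By (9),
$$\|XV^\top\xi_1\|^2+\|XV^\top\xi_2\|^2<4M^2.$$
Adding (12) for $\xi_1$ and $\xi_2$ yields
$$\nu^\top\Sigma\nu\le\xi_1^\top S\xi_1+\xi_2^\top S\xi_2<\sqrt8\,M<3M\qquad\text{for all unit }\nu\perp\operatorname{range}U. \tag{13}$$
Since $\Sigma U=US$, the matrix $\Sigma$ commutes with $UU^\top$. For $i\ge3$, the vector $e_i$ is an eigenvector of $\Sigma$ with eigenvalue $3M/\|U^\top e_i\|\ge3M$. Its projection onto $(\operatorname{range}U)^\perp$ lies in the same eigenspace, so it vanishes by (13).

**Step 3: reduction to the chain.** After a rotation, $U=[U',e_3,\dots,e_r]$. The component vectors of $e_1,e_2$ and of the outliers then lie in $\mathbb R^2=\mathbb C$. Merge equal data points by putting
$$X'=[Me_1,Me_2,o_1,\dots,o_p],\qquad V'=(w_1,w_2,z)\in\mathbb T^{p+2}.$$
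On configurations of this form, $g=3M(r-2)+g'$, where $g'=\langle U',X'V'^\top\rangle$.

Because $S\succ0$, the matrix $U'$ is the polar factor of $X'V'^\top$, and this factor depends analytically on $V'$ nearby. Hence $V'$ is second-order critical for $-\Psi$, where $\Psi=\|X'V'^\top\|_*$.

The squared singular values of $X'V'^\top$ are $(\tau\pm|\zeta|)/2$, where
$$\tau=2M^2+z^*Gz=\tau_0-\epsilon E(z),\qquad \zeta=M^2(w_1^2+w_2^2)+z^\top Gz,$$
and $\tau_0=2M^2+\operatorname{tr}G+\epsilon\operatorname{tr}L$. Therefore
$$\Psi^2=\tau+\sqrt{\tau^2-|\zeta|^2}. \tag{14}$$
For fixed $z$, this has negative derivative in $|\zeta|^2$. Apply Lemma 3.1 to $(w_1^2,w_2^2)$ with $a=-z^\top Gz/M^2$. By (9) we have $0<|a|<2$. We conclude that $\zeta=0$ and that $w_1^2,w_2^2$ are linearly independent over $\mathbb R$.

The equation $\zeta=0$ can thus be solved locally for $(w_1,w_2)$ as an analytic function of $z$. Along this solution, $\Psi=\sqrt{2(\tau_0-\epsilon E)}$. So $z$ is second-order critical for $E$, and $E(z)=0$ by Lemma 3.2.

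All second-order critical points therefore have the same value $g=3M(r-2)+\sqrt{2\tau_0}$. A global minimizer is one of them, so they are all global minimizers.

**Step 4: the normal form.** We work modulo rotations near a minimizer. Since $\sigma_j>0$, we can eliminate $V$ from $-g$. This leaves $-F$ on the Grassmannian.

Let $U_\perp$ be an orthonormal basis of $(\operatorname{range}U)^\perp$. Use the chart $(A',A'')\mapsto\operatorname{range}(U+U_\perp[A',A''])$, where $A'$ has two columns. The reflection that negates $e_3,\dots,e_r$ preserves $F$, so $F$ is even in $A''$. Direct expansion gives
$$F(0,A'')=F(0,0)+\tfrac12\operatorname{tr}\big(A''^\top(U_\perp^\top\Sigma U_\perp-3MI)A''\big)+O(\|A''\|^4).$$
By (13), the block $A''$ can be eliminated from $-F$, and its optimal value is $A''=0$. Up to a constant, the result is the function obtained by eliminating $V'$ from $-g'$. Hence $-g$ has order $N$ if and only if $-g'$ does.

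In $-g'$ we can instead eliminate $U'$, because $S\succ0$. We can then eliminate $(w_1,w_2)$, by (14) and the independence of $w_1^2,w_2^2$. This leaves $-\sqrt{2(\tau_0-\epsilon E)}$, which has order $N$ by Lemma 3.2. Adding coordinates along the orbit gives (10), and the KL exponent can be read from (10). ∎

We next follow the iterates.

**Theorem 4.1 (Exact rate from almost every start).** Let $r\ge2$, $\ell\ge1$, $M\ge q$ and $X=X_{r,\ell,M}$. Let $\lambda,\mu$ satisfy (2), and put $N=2^{\ell+1}$. For almost every $W(0)\in\mathcal W$ the following hold.

- **(P1):** The run converges to a global minimizer $W^\star$.
- **(P2):** As $k\to\infty$,
$$\|W(k)-W^\star\|_F\asymp\operatorname{dist}(W(k),\mathcal W^\star)\asymp k^{-1/(N-2)},\qquad h(W(k))-h^\star\asymp k^{-N/(N-2)}.$$

The implied constants may depend on the data, the parameters and $W(0)$.

*Proof.* At a critical point, write $H_{ab}$ for the blocks of the Riemannian Hessian of $h$. Define the positive definite operators $D_1\Delta=\Pi_U(\Delta B)$ and $D_2=(\lambda-2)I$ on the two tangent spaces. The linearization of (3) at $W^+=W$ is
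$$\begin{aligned}H_{11}\Delta_U^++H_{12}\Delta_V+D_1(\Delta_U^+-\Delta_U)&=0,\\ H_{21}\Delta_U^++H_{22}\Delta_V^++D_2(\Delta_V^+-\Delta_V)&=0.\end{aligned}\tag{15}$$
We first need a lemma on null sets.

**Lemma 4.1.** If $\mathcal Z\subset\mathcal W$ is null, so is the set of points from which one iteration can reach $\mathcal Z$.

*Proof of Lemma 4.1.* By Fubini's theorem, it suffices to treat each update with the other block fixed.

The $U$-update is single-valued and analytic wherever $UB+2XV^\top$ has rank $r$. Failure of this condition means $UB\xi=-2XV^\top\xi$ for some unit $\xi\in\mathbb R^r$. For fixed $\xi$ this has codimension at least $m-1$ in $\mathbb U$. The exceptional semialgebraic set therefore has codimension at least $m-r\ge2$, and its complement is connected.

Choose $U$ with $XV^\top=US$ and $S\succeq0$. Then $UB+2XV^\top=U(B+2S)$ has rank $r$ and $U^+=U$. Linearizing the first equation of (3) with $V$ fixed gives $(H_{11}+D_1)\Delta_U^+=D_1\Delta_U$. So the derivative of the update is invertible at this point. By analyticity it is invertible almost everywhere.

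Each $v_j$-update has the form $v\mapsto(v+b)/\|v+b\|$. This is a local diffeomorphism outside the null set $\{v:\langle v,b\rangle=-1\}$. Maps that are local diffeomorphisms almost everywhere pull null sets back to null sets. ∎

**Showing (P1).** By Proposition 4.1, it suffices to exclude limits $W^\star$ at which the Hessian has a negative eigenvalue. The update may be nonsmooth at such a point, so we work with its inverse.

Passing to the limit along a run shows that $U^\star$ and $V^\star$ solve their subproblems at $W^\star$. Thus $H_{11}+D_1\succeq0$ and $H_{22}+D_2\succeq0$. The system (15) is uniquely solvable for $(\Delta_U,\Delta_V)$. By the implicit function theorem, consecutive iterates near $W^\star$ satisfy $W=\Theta(W^+)$ for an analytic map $\Theta$.

By (15), a number $\kappa\ge0$ is an eigenvalue of $D\Theta(W^\star)$ exactly when the symmetric operator
$$\begin{pmatrix}H_{11}+(1-\kappa)D_1&\sqrt\kappa\,H_{12}\\ \sqrt\kappa\,H_{21}&H_{22}+(1-\kappa)D_2\end{pmatrix}$$
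is singular. This operator is positive semidefinite at $\kappa=0$ and has a negative eigenvalue at $\kappa=1$. So $D\Theta(W^\star)$ has an eigenvalue in $[0,1)$.

Split the tangent space as $\mathcal E_1\oplus\mathcal E_2$, corresponding to eigenvalues of modulus less than one and at least one. Then $\mathcal E_1\ne0$. Choose norms and constants $a<b<1$ such that $\|D\Theta\,x\|\le a\|x\|$ on $\mathcal E_1$ and $\|D\Theta\,x\|\ge b\|x\|$ on $\mathcal E_2$. Use the maximum norm on the sum. In a small coordinate neighborhood, the nonlinear part of $\Theta$ is $\delta$-Lipschitz with $a+\delta<b-\delta$.

Let $(\Delta_1(k),\Delta_2(k))$ be the difference of two runs that stay in this neighborhood. The inequality $\|\Delta_2\|\ge\|\Delta_1\|$ passes from time $k+1$ to time $k$. So if $\|\Delta_1(0)\|>\|\Delta_2(0)\|$, the same holds at all times. It then follows that $\|\Delta_1(k+1)\|\ge\|\Delta_1(k)\|/(a+\delta)$, which contradicts boundedness.

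The starting points of these runs therefore lie on a Lipschitz graph over a subset of $\mathcal E_2$, which is a null set. Countably many such neighborhoods cover all the limits under consideration. Lemma 4.1 now gives (P1).

**Showing (P2).** Near a minimizer the iteration is an analytic map $T$, because $B+2S\succ0$ and $\lambda-2+2\sigma_j>0$. Work in the coordinates (10), and put $\Gamma=|t|^{N-1}+\|y\|\asymp\|\operatorname{grad}h\|$.

The function (10) is convex in these coordinates. Together with (4), this gives
$$c\,\Gamma^2\le c_0\|W^+-W\|_F^2\le h(W)-h(W^+)\le C\Gamma\|W^+-W\|_F.$$
So the step has length $O(\Gamma)$. Using $t^N-(t^+)^N\le N|t|^{N-1}|t^+-t|$, we also get
$$\|y^+\|^2\le(1-c)\|y\|^2+C|t|^{N-1}\Gamma.$$
Thus there are constants $\rho\in(0,1)$ and $C$ such that
$$\|(\omega^+-\omega,\,t^+-t)\|\le C\big(|t|^{N-1}+\|y\|\big),\qquad \|y^+\|\le\rho\|y\|+C|t|^{N-1}. \tag{16}$$

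Fix $\delta\in(0,1/(2C))$ with $\rho<(1-2C\delta)^{N-1}$. Consider runs that stay in a coordinate ball of sufficiently small radius $\eta$. There are two cases.

*Case I: at some time, $t\ne0$ and $\|y\|\le\delta|t|$.* For small $\eta$, (16) gives $|t^+-t|\le2C\delta|t|$ and
$$\frac{\|y^+\|}{|t^+|}\le\frac{\rho\delta+C\eta^{N-2}}{1-2C\delta}\le\delta .$$
So the condition persists. The ratio $\chi=\|y\|/|t|^{N-1}$ satisfies $\chi^+\le(\rho\chi+C)/(1-2C\delta)^{N-1}$, and hence stays bounded.

It follows that $|t^+-t|=O(|t|^{N-1})$, and so $|t^+|^{2-N}-|t|^{2-N}=O(1)$. Summing gives $|t(k)|\ge c\,k^{-1/(N-2)}$. The matching upper bound is (5). Since $\|y\|=O(|t|^{N-1})$, we also have $h-h^\star\asymp t^N$. Thus (P2) holds in this case.

*Case II: Case I never occurs.* Then $\delta|t|\le\|y\|$ at all times. For small $\eta$, (16) gives $\|y^+\|\le\rho'\|y\|$ with $\rho'=(1+\rho)/2$. Hence
$$|t(k)|+\|y(k)\|\le C'\eta\,\rho'^{\,k}, \tag{17}$$
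with $C'$ independent of $\eta$. We show that the starting points of these runs form a null set.

By (16), at every point $(\omega,0,0)$ the derivative of $T$ in the splitting $((\omega,t),y)$ has the form
$$\begin{pmatrix}I&Q\\0&P\end{pmatrix},\qquad\|Q\|\le C,\quad\|P\|\le\rho .$$
These matrices form a convex set, they fix the $t$-axis pointwise, and all their products have norm at most some constant $C_1$.

Let $\Delta(k)$ be the difference of two Case II runs, with $\Delta(0)$ parallel to the $t$-axis. Integrate $DT$ along the segment joining the two iterates and use (17). This gives
$$\Delta(k+1)=(A_k+J_k)\Delta(k),$$
where $A_k$ belongs to the convex set above and $\|J_k\|=O(\eta\rho'^{\,k})$. Choose $\eta$ so that $C_1\sum_k\|J_k\|\le1/3$. By induction,
$$\|\Delta(k)-\Delta(0)\|\le C_1\sum_{i<k}\|J_i\|\,\|\Delta(i)\|\le\tfrac12\|\Delta(0)\|.$$
The $t$-component of $\Delta(k)$ tends to zero by (17), so $\Delta(0)=0$. Each line parallel to the $t$-axis thus contains at most one Case II starting point. These points form a Borel set, which is null by Fubini's theorem.

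Finitely many such balls cover $\mathcal W^\star$, and a run converging to $\mathcal W^\star$ eventually stays in one of them. Lemma 4.1 completes the proof. ∎

Theorem 4.1 is asymptotic. The next result concerns a fixed accuracy and uses only sufficient decrease.

**Theorem 4.2 (Fixed accuracy).** For $X=X_{r,\ell,M}$ there is a point $W(0)\in\mathcal W$ with the following property. Every feasible sequence from $W(0)$ that satisfies the first inequality of (4) has
$$\operatorname{dist}(W(k),\mathcal W^\star)\ge\gamma/2\qquad\text{for all }k\le c_0\,2^{2^{\ell+1}}.$$
Here $\gamma$ is the absolute constant of Lemma 3.2, and $c_0\ge1$ for the parameters of [1].

*Proof.* Fix $a_0+a_1+a_2=0$. Any orthogonal $s_j,d_j$ with $|s_j|^2+|d_j|^2=1$ define unit vectors $b_j,b_j'=s_j\pm d_j$. Start with $s_\ell$ a positive multiple of $c_\ell$ and $|d_\ell|=\gamma2^{-2^{\ell-1}}$.

Suppose $s_{j+1}$ is within $1^\circ$ of $c_{j+1}$. Choose the sign of $d_{j+1}$ so that $d_{j+1}$ is within $31^\circ$ of $c_j$, and set $s_j=c_j-\gamma d_{j+1}$. Then $s_j$ is within $1^\circ$ of $c_j$, and
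$$|d_j|^2:=1-|s_j|^2=2\gamma\langle c_j,d_{j+1}\rangle-\gamma^2|d_{j+1}|^2\ge\gamma|d_{j+1}|.$$
Iterating gives $|d_1|\ge\gamma/2$. Only $R_\ell$ is nonzero, so $E\le|d_\ell|^4=\gamma^42^{-N}$.

By (9), we can choose $w_1,w_2$ with $\zeta=0$. Let $U'$ be the corresponding polar factor. For the resulting point $W(0)$, (14) gives
$$h(W(0))-h^\star=2\sqrt{2\tau_0}-2\sqrt{2\tau_0-2\epsilon E}\le E\le\gamma^42^{-N}.$$
The columns $b_1,b_1'$ of $V(0)$ are at least $\gamma$ apart, whereas they coincide at every minimizer. So $\operatorname{dist}(W(0),\mathcal W^\star)\ge\gamma/\sqrt2$.

By sufficient decrease and the Cauchy–Schwarz inequality, the first $k$ steps have total length at most $\gamma^2(k2^{-N}/c_0)^{1/2}$. For $k\le c_02^N$ this is at most $\gamma/100$. ∎

We now turn to a guarantee for arbitrary data.

**Theorem 4.3 (Universal rate).** For every $X\in\mathbb R^{m\times n}$ and $1\le r\le m$, the number $1-(17r)^{-(n+r)}$ is a KL exponent of $h$ at every critical point. Under (2), every run satisfies $\|W(k)-W^\star\|_F=O(k^{-\alpha})$ with $\alpha=(17r)^{-(n+r)}$.

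*Proof.* We begin with an algebraic lemma.

**Lemma 4.2.** Let $P$ be a nonconstant polynomial on $\mathbb C^D$ and let $\Lambda\geq1$ be an integer. Suppose that every system obtained by setting $D$ of the functions $x_1,\dots,x_D,\partial_1P,\dots,\partial_DP$ equal to constants has at most $\Lambda$ isolated solutions. Then near each point $x^\star$,
$$|P-P(x^\star)|^{\Lambda/(\Lambda+1)}\le C\|\nabla P\|.$$

*Proof of Lemma 4.2.* We may assume that $x^\star$ is critical and $P(x^\star)=0$. Let $\pi:Y\to\mathbb C^D$ be the normalized blow-up of the ideal $(\partial_1P,\dots,\partial_DP)$. Near each point of $\pi^{-1}(x^\star)$, one partial derivative $\varphi$ generates the pulled-back ideal.

Since $\pi$ is proper, it suffices to prove that $P^\Lambda/\varphi^{\Lambda+1}$ is regular at each such point. Since $Y$ is normal, it suffices to exclude a pole along each prime divisor $Z$ through that point. Let $a=\operatorname{ord}_Z\varphi$ and $b=\operatorname{ord}_ZP$. We may assume $a>0$.

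The set $\pi(Z)$ is irreducible, consists of critical points, and contains $x^\star$. So $P$ vanishes on it and $b\ge1$. At a general point of $Z$, the derivative of $P\circ\pi$ transverse to $Z$ has order $b-1$. By the chain rule it is a multiple of $\varphi$. Thus $b\ge a+1$.

The variety $Y$ is finite over the blow-up, whose chart has coordinates $x_i$ and $\partial_iP/\varphi$. Among these coordinates choose $\xi_1,\dots,\xi_{D-1}$ with algebraically independent restrictions to $Z$. Every nonzero polynomial in the $\xi_i$ then has order zero along $Z$. Hence $\xi_1,\dots,\xi_{D-1},\varphi$ are algebraically independent, and every nonzero element of $\mathbb K=\mathbb C(\xi,\varphi)$ has order in $a\mathbb Z$.

If $\varpi$ has order one, then $1,\varpi,\dots,\varpi^{a-1}$ are linearly independent over $\mathbb K$. So $a\le[\mathbb C(x):\mathbb K]$. The field $\mathbb K$ is generated by $D$ of the functions in the statement, and this degree is the size of a general fiber of the map they define. Thus $a\le\Lambda$, and
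$$\Lambda b-(\Lambda+1)a\ge\Lambda-a\ge0 .\qquad∎$$

We return to Theorem 4.3. We may assume $m\le n+r$. Indeed, if $m$ is larger, fix an $(n+r)$-dimensional subspace containing the data. Any $U$ can be moved into it by an orthogonal map that fixes the data, and this changes neither $g$ nor $\|\operatorname{grad}g\|$.

With $u_i$ denoting the columns of $U$, consider
$$P(U,V,s,\sigma)=\operatorname{tr}(U^\top XV^\top)-\tfrac12\sum_{i=1}^rs_i(u_i^\top u_i-1)-\tfrac12\sum_{j=1}^n\sigma_j(v_j^\top v_j-1).$$
This polynomial has $K=n+r$ multiplier variables and $D=(m+n)r+K\le(2r+1)K$ variables in total.

Group the variables as $(U,V)$ and $(s,\sigma)$. In any system of Lemma 4.2, some number $i\le K$ of the equations have bidegree $(2,0)$, and the rest have bidegree at most $(1,1)$. The multihomogeneous Bézout theorem [21] bounds the number of isolated solutions by the coefficient of $a^{D-K}b^K$ in $(2a)^i(a+b)^{D-i}$. This coefficient is
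$$2^i\binom{D-i}K\le2^K\binom DK\le\big(2\mathrm e(2r+1)\big)^K<(17r)^K.$$
So Lemma 4.2 applies with $\Lambda+1=(17r)^K$.

Given $W\in\mathcal W$, use the $O(r)$-action to make the symmetric part of $U^\top XV^\top$ diagonal. Let $s$ be its diagonal, and put $\sigma_j=\langle U^\top x_j,v_j\rangle$. At this point,
$$P=g(W),\qquad \|\nabla P\|=\|\operatorname{grad}g(W)\|.$$
All points obtained in this way lie in one compact set. Cover the intersection of that set with a level set of $P$ by finitely many neighborhoods from Lemma 4.2. This gives the KL inequality for $g$, and hence for $h$, near that level. The rate follows from (5). ∎

Let $\alpha(n,r)$ be the supremum of all $\alpha$ such that $\|W(k)-W^\star\|_F=O(k^{-\alpha})$ for every run under (2), on every data set with at most $n$ points in any dimension $m\ge r$.

**Theorem 4.4 (Worst-case convergence rate).** For $r\ge2$ and $n\ge100r^2$,
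$$(17r)^{-(n+r)}\le\alpha(n,r)\le2^{-n/2+3r\sqrt n}.$$
The same bounds hold if we restrict to unit-norm data without spurious second-order critical points, to the parameters of [1], and to almost every initial point.

*Proof.* The left inequality is Theorem 4.3. For the right one, let $p=2\ell+3$ be the largest odd integer not exceeding $n-3r\lceil\sqrt{2n}\,\rceil$, and take $M=q$. The data set $X_{r,\ell,M}$ has $p+(3r-3)q-1\le n$ points. By Theorem 4.1, its rate exponent is
$$\frac1{N-2}\le2^{-(p-3)/2}\le2^{-n/2+3r\sqrt n}.\qquad∎$$

## 5 Examples

The table lists instances with $r=2$ and $M=q$. The rates are consequences of Theorem 4.1, not numerical measurements.

| $\ell$ | dimension $m$ | outliers | points $n$ | error from almost every start |
|---|---|---|---|---|
| 1 | 7 | 8 | 16 | $k^{-1/2}$ |
| 5 | 15 | 18 | 30 | $k^{-1/62}$ |
| 10 | 25 | 29 | 43 | $k^{-1/2046}$ |
| 20 | 45 | 52 | 72 | $k^{-1/2097150}$ |

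In the third row, 43 unit vectors in $\mathbb R^{25}$ force order $\eta^{-2046}$ iterations to reach accuracy $\eta$, as $\eta\to0$. Increasing $M$ adds inliers and widens the spectral gap without changing the exponent.

The objective value gives little warning of this. Its gap decays like $k^{-N/(N-2)}$, which is faster than $1/k$ in every row.

## 6 Conclusion

For each fixed $r\ge2$, the worst-case exponent in the sublinear guarantee for spherical PCA is $2^{-\Theta(n)}$. Random initialization, normalized data and the absence of spurious second-order critical points do not improve this order. The exponentially small exponent also persists, as a function of the number of outliers, when the spectral gap is arbitrarily large.

Our examples are specially structured, and we make no claim about generic data. When $r$ grows with $n$ and $n\ge100r^2$, our bounds on $\log(1/\alpha(n,r))$ differ by a factor $O(\log r)$. We leave this gap open.
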